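# Bulk behaviour of patterned random matrices under changes of sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiply the entries of a Hankel, Reverse Circulant, Toeplitz or Symmetric Circulant random matrix by non-random signs, arranged symmetrically or skew-symmetrically. Under the usual assumptions on the independent inputs, we find all arrangements that leave the limiting spectral distribution (LSD) unchanged. Up to switching rows and columns, changing signs of inputs and altering $o(n^2)$ entries, there are at most four for each pattern. For the Hankel and the Reverse Circulant, none of them is skew-symmetric.

We then put Toeplitz signs on the first two matrices and Hankel signs on the last two. In this class the LSD is the semicircle law if and only if the Gowers $U^3$ norm of the sign sequence tends to zero. If the norm stays away from zero, every subsequential limit obeys Gaussian upper and lower tail bounds. The semicircle is therefore the only compactly supported limit in this class. An explicit example shows that this last statement fails for general signs.

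## 1 Introduction

The *empirical spectral distribution* (ESD) of an $n\times n$ Hermitian matrix puts mass $1/n$ at each eigenvalue. When the ESDs of a sequence of random matrices converge weakly, almost surely, to a non-random law, that law is the *limiting spectral distribution* (LSD).

Write $[n]=\{1,\dots,n\}$. An *input sequence* $\{x_l\}$ of real random variables and a *link function* $L$ determine the patterned matrix $A_n=((x_{L(i,j)}))_{i,j\in[n]}$. We work with the four matrices of Table 1. In each case $n^{-1/2}A_n$ has an LSD, denoted by $\mathcal L_A$; see Bryc et al. [2006] and Bose and Sen [2008].

| Matrix | $A$ | $L(i,j)$ |
|---|---|---|
| Hankel | $H$ | $i+j$ |
| Reverse Circulant | $RC$ | $(i+j)\bmod n$ |
| Toeplitz | $T$ | $\lvert i-j\rvert$ |
| Symmetric Circulant | $SC$ | $\min(\lvert i-j\rvert,\,n-\lvert i-j\rvert)$ |

*Table 1: The four patterns.*

Bose and Mukherjee [2014a] studied the entrywise products $S_n\odot A_n$ and $M_n\odot A_n$, where
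$$S_n=((\operatorname{sgn}(j-i))),\qquad M_n=((\operatorname{sgn}(n+1-i-j))).$$
They found that $S_n$ preserves the LSDs of $T$ and $SC$, read on the imaginary axis, and changes those of $H$ and $RC$. The matrix $M_n$ does the opposite. Which other signs go unnoticed by the LSD? In particular, could a different skew-symmetrization of the Hankel matrix have kept its law? And when the law does change, what decides its nature?

Other earlier work concerns random signs. Beckwith et al. [2011] used independent signs above the diagonal. Fair signs give the semicircle law, while biased signs preserve unboundedness of the support. Bose and Mukherjee [2014b] obtained the semicircle law for the entrywise product of independent random Toeplitz and Hankel matrices, and Mukherjee [2020] proved $*$-convergence for the non-symmetric version. Banerjee and Talukdar [2026] reach the semicircle with $O(n)$ inputs by placing them at random. The general Gaussian theory of Bandeira et al. [2023] gives the semicircle when the covariance matrix of the entries has small norm. For our normalized matrices that norm is of order one, whatever the signs.

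In this article the signs are deterministic. We first classify all symmetric and skew-symmetric signs that preserve the LSD (Theorem 3.1). Apart from trivial modifications, the two matrices above and one further matrix for $SC$ account for all of them. Every skew-symmetrization of $H$ or $RC$ lowers the sixth moment by at least an absolute constant.

The new laws of Bose and Mukherjee [2014a] arise from Toeplitz signs on $H$ and $RC$, and from Hankel signs on $T$ and $SC$. For all signs of these two kinds we prove a dichotomy between the semicircle law and Gaussian tails, decided by the $U^3$ norm (Theorem 4.1). For instance, the Hankel matrix signed by the Paley tournament has the semicircle as its LSD. Finally, we construct skew-symmetric signs outside this class for which the limits of $H$ and $RC$ are compactly supported but not semicircular (Theorem 5.1).

## 2 Preliminaries

Throughout, the inputs are independent with mean $0$ and variance $1$, and satisfy one of the following.

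**(A1)** They are uniformly bounded.

**(A2)** They are identically distributed.

**(A3)** Their moments of each order are uniformly bounded.

By *sign matrices of type* $\kappa\in\{1,-1\}$ we mean non-random matrices $\Sigma_n=((\sigma(i,j)))$ with entries in $\{-1,0,1\}$, with $o(n^2)$ zero entries, and with $\Sigma_n^{\mathsf T}=\kappa\Sigma_n$. The order $n$ may run through any infinite set of positive integers. We study the Hermitian matrix
$$X_n=n^{-1/2}\,\Sigma_n\odot A_n\quad(\kappa=1),\qquad X_n=\mathrm i\,n^{-1/2}\,\Sigma_n\odot A_n\quad(\kappa=-1).$$

A *circuit* of length $h$ is a sequence $\pi=(\pi_0,\dots,\pi_{h-1})$ in $[n]$, with $\pi_h=\pi_0$. Put
$$\sigma_\pi=\prod_{l=1}^h\sigma(\pi_{l-1},\pi_l),\qquad \pi_l^\pm=\pi_l\pm\pi_{l-1}.$$
A *word* of length $2k$ is a partition of $[2k]$ into pairs, called *matches*. Thus $abab$ has the matches $(1,3)$ and $(2,4)$. A word is *Catalan* if repeated deletion of double letters empties it. It is *symmetric* if each match joins an odd and an even position. For $T$ and $SC$ we call every word *admissible*; for $H$ and $RC$, only the symmetric words.

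For admissible $w$, let $\Pi(w)$ be the set of circuits such that, for every match $(i,j)$,
$$\pi_i^+=\pi_j^+\quad(H,\ RC),\qquad \pi_i^-+\pi_j^-=0\quad(T,\ SC).\tag{2.1}$$
For $RC$ and $SC$ these equations are read modulo $n$. Define
$$p_n(w)=\kappa^k n^{-k-1}\sum_{\pi\in\Pi(w)}\sigma_\pi .$$

A solution of (2.1) is determined by its $k+1$ *generating vertices*: $\pi_0$, and the $\pi_l$ for which a letter first occurs at position $l$. This gives three facts.

**(P1)** $|p_n(w)|\le1$, and $p_n(w)$ is invariant under cyclic rotation of $w$.

**(P2)** At most $n^{k-1}$ circuits in $\Pi(w)$ have a prescribed pair $(\pi_{l-1},\pi_l)$. Hence replacing $\sigma$ by any array $\sigma'$ bounded by $1$ changes $p_n(w)$ by at most $2kn^{-2}\sum_{i,j}|\sigma(i,j)-\sigma'(i,j)|$.

**(P3)** Deleting a double letter changes $p_n(w)$ by $o(1)$. Indeed, a match $(l,l+1)$ forces $\pi_{l-1}=\pi_{l+1}$, leaves $\pi_l$ free, and contributes $\kappa\,\sigma(\pi_{l-1},\pi_l)^2$ to $\sigma_\pi$. In particular $p_n(w)\to1$ for Catalan words.

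Let $\nu_n$ be the expected ESD of $X_n$ with standard Gaussian inputs. It is a symmetric law. We write $\beta_h$ for the $h$-th moment.

**Lemma 2.1.** *We have*
$$\beta_{2k}(\nu_n)=\sum_{w\text{ admissible of length }2k}p_n(w)+o(1).\tag{2.2}$$
*Under (A1), (A2) or (A3), the bounded Lipschitz distance between $\nu_n$ and the ESD of $X_n$ tends to zero almost surely.*

*Proof.* We use three counting estimates of Bose and Sen [2008].

- The circuits of length $h$ in which every $L$-value is repeated, and some value occurs at least three times, number $O(n^{\lfloor(h+1)/2\rfloor})$.
- The pair-matched circuits of length $2k$ lying in no $\Pi(w)$ number $o(n^{k+1})$.
- The quadruples of circuits of length $h$ in which every $L$-value is repeated, and each circuit shares a value with another, number $O(n^{2h+2})$.

The resulting moment bounds are unaffected by weights $|\sigma_\pi|\le1$, as Bose and Mukherjee [2014a] observed. So under (A3), which includes (A1), the expected even moments of the ESD satisfy (2.2), and the expected odd moments are $o(1)$. Each moment of the ESD has fourth central moment $O(n^{-2})$. By the Borel–Cantelli lemma it differs from the corresponding moment of $\nu_n$ by $o(1)$ almost surely.

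By (P1), every subsequence has a further subsequence along which all moments of $\nu_n$ converge, with $\beta_{2k}\le(2k-1)!!$ in the limit. Such moments determine a law, and the assertion follows.

Under (A2), let $\hat x_l$ be the truncated and standardized inputs. By the Hoffman–Wielandt inequality, the squared distance between the two ESDs is at most $2n^{-1}\sum_{l\le2n}(x_l-\hat x_l)^2$. This converges almost surely to $4\mathbb E(x_0-\hat x_0)^2$, which tends to zero as the truncation level grows. ∎

We call the weak limit points of $\{\nu_n\}$ the *limit laws* of $X_n$. Almost surely they are exactly the limit points of the ESDs. Since each moment of $\nu_n$ is bounded in $n$, weak convergence of $\nu_n$ is equivalent to convergence of its moments.

## 3 Signs that preserve the LSD

Call $\Sigma_n$ and $\Sigma_n'$ *$A$-equivalent* if there are $\pm1$-valued functions $u$ and $f$, depending on $n$, such that
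$$\sigma(i,j)=u(i)u(j)f(L(i,j))\,\sigma'(i,j)$$
for all but $o(n^2)$ pairs. The factors $u$ and $f$ cancel along each circuit of $\Pi(w)$. By (P2), equivalent signs therefore have the same limit laws.

Let $J_n$ be the matrix of ones, and let $C_n=((\operatorname{sgn}(n/2-|i-j|)))$.

| $A$ | symmetric | skew-symmetric |
|---|---|---|
| $H$ | $J_n$ | none |
| $RC$ | $J_n,\ M_n$ | none |
| $T$ | $J_n$ | $S_n$ |
| $SC$ | $J_n,\ C_n$ | $S_n,\ S_n\odot C_n$ |

*Table 2: The signs that preserve $\mathcal L_A$.*

**Theorem 3.1.** *Assume (A1), (A2) or (A3), and let $\Sigma_n$ be sign matrices of either type. The LSD of $X_n$ exists and equals $\mathcal L_A$ if and only if $\Sigma_n$ is $A$-equivalent to a sequence each of whose terms belongs to the corresponding cell of Table 2.*

Sufficiency for $S_n$ and $M_n$ is due to Bose and Mukherjee [2014a]. The main content is necessity.

*Proof of sufficiency.* It is enough to check that $\kappa^k\sigma_\pi=1$ whenever $\pi\in\Pi(w)$ and $\sigma_\pi\ne0$.

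Say that a match *wraps* if the two sides of its equation in (2.1) differ by $\pm n$. Otherwise they are equal. The number of wrapping matches is even. For $SC$ this follows from $\sum_l\pi_l^-=0$. For $RC$ it follows from $\sum_l(-1)^l\pi_l^+=0$ and the symmetry of $w$.

For $M_n$ with $RC$, and for $C_n$ with $SC$, the two signs belonging to a match have product $-1$ exactly when the match wraps. For $S_n$ with $T$ or $SC$, they have product $-1$ exactly when it does not wrap. All entries of the table follow. ∎

For necessity, suppose that the LSD is $\mathcal L_A$. Subtract (2.2) from the same formula for $J_n$. Every term $1-\kappa^k\sigma_\pi$ is non-negative, so for each admissible $w$,
$$\kappa^k\sigma_\pi=1\quad\text{for all but }o(n^{k+1})\text{ circuits }\pi\in\Pi(w).\tag{3.1}$$
We shall use only $abcabc$ for $H$ and $RC$, and only $abab$ for $T$ and $SC$.

### 3.1 A stability lemma

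We begin with an elementary observation.

**(F)** If $a,b:I\to\{\pm1\}$ satisfy $a(x)b(y)=1$ for all but $E$ pairs in $I^2$, then for some sign $c$, each of $a$ and $b$ equals $c$ outside at most $2E/|I|$ points.

To see this, take $c=b(y_0)$ for a $y_0$ with the fewest exceptions. Then $a\ne c$ at no more than $E/|I|$ points. If $b(y)\ne c$, then for each $x$ either $(x,y)$ is exceptional or $a(x)\ne c$. Counting such pairs gives the bound for $b$.

The next proof uses self-correction, an idea from the linearity test of Blum et al. [1993].

**Lemma 3.1.** *Let $\sigma:[n]^2\to\{\pm1\}$, with no symmetry assumed. Suppose there are signs $a_t(x),b_t(y)$ such that*
$$\sigma(x,y)\sigma(x+t,y+t)=a_t(x)b_t(y)\tag{3.2}$$
*for all but $o(n^3)$ triples with $t\ge0$ and $x,y\in[n-t]$. Then there are $\pm1$-valued $u,v,f$ such that $\sigma(x,y)=u(x)v(y)f(x-y)$ for all but $o(n^2)$ pairs.*

*Proof.* Let the number of exceptions be at most $\epsilon^2n^3$, where $1/n\le\epsilon=\epsilon_n\to0$. Denote the left side of (3.2) by $D_t(x,y)$. Then
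$$D_{t+r}(x,y)=D_t(x,y)D_r(x+t,y+t),\qquad x,y\in[n-t-r].\tag{3.3}$$

*Step 1: from most $t$ to all $t$.* Call $t$ good if it has at most $\epsilon n^2$ exceptional pairs; all $t\ge n$ are good. At most $\epsilon n$ values are not good. So for each $t$ there is an integer $0\le r\le2\epsilon n$ such that $r$ and $t+r$ are both good.

By (3.3), $D_t$ has product form on $[n-t-r]^2$ outside $2\epsilon n^2$ pairs. The rest of $[n-t]^2$ contains at most $4\epsilon n^2$ pairs. After redefining $a_t$ and $b_t$, we may assume that *every* $t$ has at most $6\epsilon n^2$ exceptions, and that $a_0=b_0=1$.

*Step 2: an exact identity.* Put $\eta=\epsilon^{1/4}$ and $m=\lfloor(1-\eta)n\rfloor$. For $t+r\le m$, equation (3.3) and (F) give a sign $c(t,r)$ such that
$$a_{t+r}(x)=c(t,r)\,a_t(x)\,a_r(x+t)\tag{3.4}$$
outside $O(\eta^3n)$ points of $[n-t-r]$. The same holds for $b$, with the same sign. The implied constant is absolute, and $c(t,0)=c(0,r)=1$.

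Multiplying both $a_t$ and $b_t$ by $-1$ preserves (3.2). Doing so where necessary, successively for $t=2,\dots,m$, we arrange that $c(t,1)=1$ for all $t<m$.

Now let $t+r+1\le m$, and use (3.4) to expand $a_{t+r+1}(x)$ in the two possible ways. There are at least $\eta n$ available points $x$, and only $O(\eta^3n)$ of them are exceptional for one of the four relations used. Hence, for large $n$,
$$c(t+r,1)\,c(t,r)=c(t,r+1)\,c(r,1).$$
Thus $c(t,r+1)=c(t,r)$, and $c$ is identically $1$.

*Step 3: construction of $u,v,f$.* Define a symmetric array by $\alpha(x,x+t)=a_t(x)$. Only $O(\eta n^3)$ triples in $[n]^3$ have diameter greater than $m$. Therefore (3.4) gives
$$\alpha(x,x')=\alpha(x_0,x)\,\alpha(x_0,x')$$
for all but $o(n^3)$ triples $(x_0,x,x')$. Fix an $x_0$ with the fewest exceptions and put $u(x)=\alpha(x_0,x)$. Then $a_t(x)=u(x)u(x+t)$ for all but $o(n^2)$ pairs $(t,x)$. Obtain $v$ from $b$ in the same way.

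The array $\tau(x,y)=\sigma(x,y)u(x)v(y)$ satisfies $\tau(x+t,y+t)=\tau(x,y)$ for all but $o(n^3)$ triples. Let $f(d)$ be its majority value on the diagonal $x-y=d$, and let $N_d$ count the other entries of that diagonal. The diagonal contains at least $N_d^2$ pairs of unequal entries, so $\sum_dN_d^2=o(n^3)$. By the Cauchy–Schwarz inequality, $\sum_dN_d=o(n^2)$. ∎

When we apply the lemma, zero values are first replaced by $1$. This affects only exceptional triples.

### 3.2 Necessity for the Hankel and the Reverse Circulant

For $t\ge0$ and $x,y,z\in[n-t]$, the circuit
$$(x,\ y+t,\ z,\ x+t,\ y,\ z+t)$$
belongs to $\Pi(abcabc)$ for both patterns. Let $E_t$ of these circuits violate (3.1), so that $\sum_tE_t=o(n^4)$.

The only factors of $\sigma_\pi$ involving both $x$ and $y$ are $\sigma(x,y+t)$ and $\sigma(x+t,y)$. For each $t$, fix a $z$ with the fewest exceptions. Then $\sigma(x,y+t)\sigma(x+t,y)$ is a function of $x$ times a function of $y$, outside at most
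$$\min\{E_t/(n-t),\,(n-t)^2\}\le E_t^{2/3}$$
pairs. By Hölder's inequality, $\sum_tE_t^{2/3}=o(n^3)$.

Lemma 3.1 therefore applies to the array $\sigma(x,n+1-y)$. It gives $\sigma(i,j)=u(i)v(j)f(i+j)$ outside $o(n^2)$ pairs. Put $\chi=uv$. Summing $\sigma(i,j)\sigma(j,i)$ over all pairs, we get
$$\Big(\sum_i\chi(i)\Big)^2=\kappa n^2+o(n^2).$$
Hence $\kappa=1$, and $\chi$ is constant outside $o(n)$ points. Absorbing the constant into $f$, we have $\sigma(i,j)=u(i)u(j)f(i+j)$ outside $o(n^2)$ pairs. This settles the Hankel case.

For $RC$ we may assume, by (P2), that this formula holds everywhere. Put $g(z)=f(z)f(z+n)$ for $2\le z\le n$. Consider the circuits
$$(z-x,\ x,\ z'-x,\ z+n-y,\ y,\ z'+n-y),$$
where $1\le x<\min(z,z')$ and $\max(z,z')\le y\le n$. Their consecutive sums are $z,z',z'',z+n,z'+n,z''$, with $z''=z+z'+n-x-y$. So they lie in $\Pi(abcabc)$, and $\sigma_\pi=g(z)g(z')$.

Fix $\eta>0$. Each pair $z,z'\in[\eta n,(1-\eta)n]$ gives at least $(\eta n-1)^2$ such circuits. Since $\eta$ is arbitrary, (3.1) shows that $g(z)g(z')=1$ for all but $o(n^2)$ pairs. By (F), $g$ is constant outside $o(n)$ points.

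If the constant is $1$, then $f(i+j)$ is a function of $(i+j)\bmod n$ outside $o(n^2)$ pairs. If it is $-1$, the same is true of $f(i+j)\operatorname{sgn}(n+1-i-j)$. These are the cases $J_n$ and $M_n$.

### 3.3 Necessity for the Toeplitz and the Symmetric Circulant

The circuits $(x,y,y+t,x+t)$, $t\in\mathbb Z$, belong to $\Pi(abab)$ for both patterns. Transposing two factors gives
$$\sigma_\pi=\sigma(x,y)\,\sigma(x+t,y+t)\,\sigma(x,x+t)\,\sigma(y,y+t).\tag{3.5}$$
By (3.1) and Lemma 3.1, $\sigma(i,j)=u(i)v(j)f(i-j)$ outside $o(n^2)$ pairs.

Substitute this into (3.5), and again put $\chi=uv$. We find that $\chi(\pi_1)\chi(\pi_3)=1$ for all but $o(n^3)$ of these circuits. Each pair $\pi_1,\pi_3\in[\eta n,(1-\eta)n]$ occurs in at least $\eta n-1$ of them. As before, $\chi$ is constant outside $o(n)$ points.

Comparing $\sigma(i,j)$ with $\sigma(j,i)$ now gives $f(-d)=\kappa f(d)$ for all but $o(n)$ values of $d$. After altering $o(n^2)$ entries, we may assume
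$$\sigma(i,j)=u(i)u(j)f(i-j)\quad(i\ne j),\qquad f(-d)=\kappa f(d)\quad(d\ne0).$$
Thus $\Sigma_n$ is $T$-equivalent to $J_n$ or to $S_n$, according to its type.

For $SC$, put $g(d)=f(d)f(d-n)$ for $0<d<n$. The circuits
$$(y-d,\ y,\ y-d',\ y+n-d-d'),\qquad \max(d,d')<y\le\min(n,d+d'),$$
have steps $d,-d',n-d,d'-n$. They lie in $\Pi(abab)$, and $\sigma_\pi=g(d)g(d')$. Each pair $d,d'\in[\eta n,(1-\eta)n]$ gives at least $\eta n$ of them. Hence $g$ equals a constant sign $c$ outside $o(n)$ points, and
$$f(n-d)=\kappa c\,f(d)\quad\text{for all but }o(n)\text{ values }0<d<n.$$
If $\kappa c=1$, then $f(|i-j|)$ is a function of $L(i,j)$ outside $o(n^2)$ pairs. If $\kappa c=-1$, this holds after multiplication by the entries of $C_n$. The proof of Theorem 3.1 is complete. ∎

**Corollary 3.1.** *There is an absolute constant $c>0$ such that, for $A=H$ or $RC$ and any skew-symmetric sign matrices, every limit law $\nu$ satisfies $\beta_6(\nu)\le\beta_6(\mathcal L_A)-c$.*

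*Proof.* By (2.2), $\beta_6(\nu)\le\beta_6(\mathcal L_A)$. If no such $c$ existed, a diagonal selection would give skew-symmetric sign matrices of increasing orders with $\beta_6(\nu_n)\to\beta_6(\mathcal L_A)$. This implies (3.1) for $abcabc$, from which Section 3.2 deduced $\kappa=1$. ∎

**Remark 3.1.** For odd $n$, switching by $u(i)=(-1)^i$ makes any two matrices in the same cell of Table 2 equivalent. The second entry of a cell is thus needed only for even $n$.

## 4 Patterned signs and the semicircle law

Let $s=s_n$ be a function from $\{d\in\mathbb Z:|d|<n\}$ to $\{-1,0,1\}$ with $o(n)$ zeros. Consider the signs
$$\sigma(i,j)=s(i-j)\quad(H,\ RC),\qquad \sigma(i,j)=s(i+j-n-1)\quad(T,\ SC).\tag{4.1}$$
In the first case $s$ is required to be even for all $n$, or odd for all $n$. The choice $s=-\operatorname{sgn}$ gives $S_n$ and $M_n$.

Put $N=4n+1$ and extend $s$ by zero to $\mathbb Z_N$. Its $U^3$ norm (Gowers [2001]) is given by
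$$\|s\|_{U^3}^8=N^{-4}\sum_{x,h_1,h_2,h_3\in\mathbb Z_N}\ \prod_{\epsilon\in\{0,1\}^3}s(x+\epsilon_1h_1+\epsilon_2h_2+\epsilon_3h_3).$$

**Theorem 4.1.** *Assume (A1), (A2) or (A3), and let the signs be given by (4.1).*

*(a) If $\|s_n\|_{U^3}\to0$, then the LSD of $X_n$ is the standard semicircle law.*

*(b) If $\|s_n\|_{U^3}\ge\delta>0$ for all $n$, then every limit law $\nu$ satisfies*
$$\exp(-Cx^2)\le\nu(\{y:|y|>x\})\le2\exp(-x^2/2),\qquad x\ge1,$$
*where $C$ depends only on $\delta$.*

*Consequently, the LSD is the semicircle law if and only if $\|s_n\|_{U^3}\to0$, and no other limit law has compact support.*

The last sentence follows by applying (a) and (b) to subsequences. In the proofs, $\gamma=-1$ for $H$ and $RC$, and $\gamma=1$ for $T$ and $SC$.

### 4.1 The semicircle case

For the moment let the sign matrices be arbitrary. Define symmetric $n\times n$ matrices $K_t$ by
$$K_t(p,q)=\sigma(p,r)\sigma(q,r),\qquad\text{where } r\in[n]\text{ solves }p+q-\gamma r=t.$$
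The entry is zero if there is no such $r$. For $RC$ and $SC$, we take $t\in\mathbb Z_n$ and read the equation modulo $n$. With $\|\cdot\|$ the operator norm, set
$$Q_n=n^{-5}\sum_t\operatorname{tr}K_t^4,\qquad R_n=n^{-2}\sum_t\|K_t\|.$$
At most $3n$ of the $K_t$ are non-zero, and $\|K_t\|^4\le\operatorname{tr}K_t^4\le n^3\|K_t\|$. By Hölder's inequality,
$$Q_n\le R_n\le(27Q_n)^{1/4}.\tag{4.2}$$

We also need some integer solutions of (2.1). For an admissible word, a match $(i,j)$ with $i<j$, and $0\le l<2k$, put
$$\xi^0_l=\gamma^l,\qquad \xi^{ij}_l=\gamma^l\,\mathbf 1_{(i\le l<j)}.\tag{4.3}$$
Both vectors satisfy all the equations (2.1). When $\gamma=-1$, this uses the opposite parity of $i$ and $j$.

The next lemma controls a word through one of its crossings, as in Tropp [2018] and Bandeira et al. [2023].

**Lemma 4.1.** *For every admissible non-Catalan word $w$, $|p_n(w)|\le C_wR_n+o(1)$.*

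*Proof.* By (P3) we may assume that $w$ has no double letter. Choose a match whose positions are closest together, and rotate it to $(1,j)$. Then $j\ge3$. By minimality, position $2$ is matched with some $j'>j$.

Let $\xi=\xi^{1j}$ and $\zeta=\xi^0-\xi^{2j'}$. Their first three coordinates are $(0,\gamma,1)$ and $(1,\gamma,0)$. For $H$ and $T$, extend $\sigma$ by zero and sum over all integer solutions of (2.1). For $RC$ and $SC$, work in $\mathbb Z_n$.

Split the solutions into cosets of the group generated by $\xi$ and $\zeta$. A coset is parametrized by $(p,q)=(\pi_0,\pi_2)$, and $t=\pi_0+\pi_2-\gamma\pi_1$ is constant on it.

On a coset, the first two factors of $\sigma_\pi$ give $\kappa K_t(p,q)$. Factors $3,\dots,j$ depend only on $q$, because $\zeta$ vanishes at $2,\dots,j$. The remaining factors depend only on $p$, because $\xi$ vanishes at $j,\dots,2k$. The sum over the coset is therefore at most $n\|K_t\|$ in modulus.

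A coset that meets $[n]^{2k}$ has a representative beginning with $(0,-\gamma t,0)$, all of whose coordinates are $O(n)$. It is determined by $t$ and the other $k-2$ generating vertices. So there are $O(n^{k-2})$ such cosets for each $t$, which proves the lemma. ∎

*Proof of Theorem 4.1(a).* The number of Catalan words of length $2k$ is the $2k$-th moment of the semicircle law. By (P3) and Lemma 4.1, it suffices to prove $R_n\to0$.

Each $K_t$ for $RC$ is the sum of the matrices $K_{t'}$ for $H$ with $t'\equiv t\pmod n$. Hence $R_n$ for $RC$ is at most $R_n$ for $H$. The same comparison holds between $SC$ and $T$. The substitution $r\mapsto n+1-r$ puts the matrices for $T$ in the same form as those for $H$. Thus we need only treat
$$K_t(p,q)=s(p-r)s(q-r),\qquad r=t-p-q\in[n],$$
and we shall not use the parity of $s$.

Expand $\operatorname{tr}K_t^4$ as the sum of $K_t(p,q)K_t(q,p')K_t(p',q')K_t(q',p)$. For fixed $p',q'$, the sum over $t,p,q$ takes the form
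$$\sum_{p,q,r\in\mathbb Z_N}s(p-r)\,F_1(q,r)\,F_2(p,q+r)\,F_3(q,p+r).$$
Here $|F_l|\le1$, and the restrictions $p,q,r\in[n]$ have been absorbed into $F_1$ and $F_2$.

Replace $(p,q,r)$ by $(p+h_1+h_3,\ q+h_2,\ r-h_2-h_3)$ and average over $h\in\mathbb Z_N^3$. The factor $F_l$ does not depend on $h_l$, and the argument of $s$ becomes $p-r+h_1+h_2+2h_3$. Since $N$ is odd, three applications of the Cauchy–Schwarz inequality bound the average over $h$ by $\|s\|_{U^3}$. Therefore $Q_n\le(N/n)^3\|s\|_{U^3}$, and (4.2) finishes the proof. ∎

### 4.2 The case of Gaussian tails

Write $e(\theta)=\exp(2\pi\mathrm i\theta)$. For $\Gamma\subseteq\mathbb Z_N$ and $0<\rho<1$, the *Bohr set* $B(\Gamma,\rho)$ consists of those $x$ for which $\operatorname{dist}(ax/N,\mathbb Z)<\rho$ for all $a\in\Gamma$. By the pigeonhole principle it has at least $\rho^{|\Gamma|}N$ elements. We use the following result.

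**Inverse theorem** (Green and Tao [2008], Theorem 2.7). *For each $\delta>0$ there is $c_0>0$ with the following property. Let $N$ be odd, and let $s:\mathbb Z_N\to\mathbb C$ satisfy $|s|\le1$ and $\|s\|_{U^3}\ge\delta$. Then there are a Bohr set $B=B(\Gamma,\rho)$ with $|\Gamma|\le1/c_0$ and $\rho\ge c_0$, a point $y$, and a function $\phi:y+B\to\mathbb R/\mathbb Z$ such that:*

1. *$\big|\,|B(\Gamma,(1+\epsilon)\rho)|-|B|\,\big|\le100|\Gamma|\,|\epsilon|\,|B|$ whenever $100|\Gamma|\,|\epsilon|\le1$;*
2. *the third differences of $\phi$ vanish whenever all eight points involved lie in $y+B$;*
3. *$\big|\sum_{d\in y+B}s(d)e(-\phi(d))\big|\ge c_0|B|$.*

**Lemma 4.2.** *If $\|s_n\|_{U^3}\ge\delta$ and $n$ is large, there are complex functions $u,v,f$ bounded by $1$ such that*
$$\Big|\sum_{i,j\in[n]}s(i-j)u(i)v(j)f(i+j)\Big|\ge cn^2,$$
*where $c>0$ depends only on $\delta$.*

*Proof.* Apply the inverse theorem, and let $F=s\,e(-\phi)\mathbf 1_{y+B}$. Represent residues by integers of least absolute value. Let $B'=B(\Gamma\cup\{1\},\rho')$, with $\rho'$ small. Its elements satisfy $|a|<\rho'N$. Put
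$$G(d)=|B'|^{-2}\sum_{a,b\in B'}F(d+a-b).$$
Then $|\sum_dG(d)|\ge c_0|B|$. Also, $G(d)=0$ unless $d\in y+B(\Gamma,\rho+2\rho')$ and $|d|<n+2\rho'N$.

Call $d$ *inner* if $d\in y+B(\Gamma,\rho-2\rho')$ and $|d|\le n-2\rho'N-2$. By property 1, the number of other points at which $G\ne0$ is at most
$$400|\Gamma|(\rho'/\rho)|B|+O(\rho'N+1).$$
For a suitable $\rho'=\rho'(\delta)$ and large $n$, this is less than $c_0|B|/2$. There are at most $|B|$ inner points, so one of them has $|G(d)|\ge c_0/2$. Fix it.

For $a,b\in B'$, apply property 2 at the point $d-b$ with increments $a,b,b$. This gives
$$\phi(d+a-b)=2\phi(d+a)+\big[\phi(d+b)+\phi(d-b)-2\phi(d)\big]-\phi(d+a+b).$$
Thus $e(-\phi(d+a-b))$ is a product of unimodular functions of $a$, of $b$ and of $a+b$.

Since $d$ is inner, there are integers $i_0,j_0$ with $i_0-j_0=d$ such that $i_0+B'$ and $j_0+B'$ lie in $[n]$. Put $i=i_0+a$ and $j=j_0+b$, and let $u$ and $v$ vanish off these two sets. The resulting sum has modulus at least $c_0|B'|^2/2\ge cn^2$. ∎

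**Lemma 4.3.** *Let $\Sigma_n$ be any sign matrices. Suppose that*
$$\Big|\sum_{i,j}\sigma(i,j)u(i)v(j)f(i-\gamma j)\Big|\ge cn^2$$
*for some $u,v,f$ bounded by $1$. Then $\beta_{2k}(\nu_n)\ge(c/2)^{2k}(2k-1)!!$ for every $k$.*

*Proof.* Take Gaussian inputs. For each pattern, $L(i,j)=\ell(i-\gamma j)$ for some function $\ell$. Put
$$b_z=\sum_{i-\gamma j=z}\sigma(i,j)u(i)v(j),\qquad Y(\theta)=n^{-3/2}\sum_zb_z\,e(\theta z)\,x_{\ell(z)}.$$
There are fewer than $2n$ values of $z$, and $\sum_z|b_z|\ge cn^2$. Hence
$$\int_0^1\mathbb E|Y(\theta)|^2\,d\theta=n^{-3}\sum_z|b_z|^2\ge c^2/2 .$$

Fix $\theta$ and let $\theta_l=\theta+l/n$ for $l\in[n]$. The matrices
$$U_{li}=n^{-1/2}u(i)e(\theta_li),\qquad V_{jl}=n^{-1/2}v(j)e(-\gamma\theta_lj)$$
are contractions. The diagonal entries of $UX_nV$ have moduli $|Y(\theta_l)|$. A Schatten norm dominates the corresponding norm of the diagonal, so $\sum_l|Y(\theta_l)|^{2k}\le\operatorname{tr}X_n^{2k}$.

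The real or the imaginary part of $Y(\theta)$ is a centred Gaussian variable with variance at least $\mathbb E|Y(\theta)|^2/2$. Integrating over $\theta$ and using Jensen's inequality, we obtain
$$\beta_{2k}(\nu_n)\ge\int_0^1\mathbb E|Y(\theta)|^{2k}\,d\theta\ge(2k-1)!!\,(c^2/4)^k .\qquad∎$$

*Proof of Theorem 4.1(b).* Lemma 4.2 supplies the hypothesis of Lemma 4.3. For $T$ and $SC$ one first replaces $j$ by $n+1-j$. So if $Z$ has the law $\nu$, then $Z$ is symmetric and
$$(c/2)^{2k}(2k-1)!!\le\mathbb EZ^{2k}\le(2k-1)!!.$$
The upper bound gives $\mathbb E\exp(\lambda Z)\le\exp(\lambda^2/2)$, and hence the upper tail estimate.

Since $(4k-1)!!\le4^k((2k-1)!!)^2$, the Paley–Zygmund inequality gives
$$\mathbb P\big(Z^{2k}>\tfrac12\mathbb EZ^{2k}\big)\ge4^{-k-1}(c/2)^{4k}.$$
Moreover $(\tfrac12\mathbb EZ^{2k})^{1/(2k)}\ge c'\sqrt k$ for some $c'=c'(\delta)>0$. Taking $k=\lceil(x/c')^2\rceil$ gives the lower estimate. ∎

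### 4.3 Some specific signs

**Remark 4.1.** Let $n$ be an odd prime, and let $s(d)$ be the Legendre symbol of $d$ modulo $n$. As $N>4n$, the sum defining $\|s\|_{U^3}^8$ may be taken over the integers. For all but $O(n^2)$ triples $h$, the eight shifts are distinct modulo $n$. The sum over $x$ is then $O(\sqrt n\log n)$, by Weil's bound and completion. So the signed Hankel and Reverse Circulant matrices have the semicircle as their LSD. For $n\equiv3\pmod4$, these signs form the Paley tournament.

**Remark 4.2.** The Thue–Morse and Rudin–Shapiro sequences have $U^3$ norms tending to zero on initial intervals (Konieczny [2019]). If $\tau$ is either sequence, the LSD of $n^{-1/2}((\tau(i+j)x_{|i-j|}))$ is therefore the semicircle law.

**Remark 4.3.** The condition $\|\Sigma_n\|=o(n)$ does not suffice for the semicircle law. Take $\sigma(i,j)=\operatorname{sgn}\cos((i-j)^2)$. Weyl's estimate for quadratic exponential sums is uniform in the linear term, and gives $\|\Sigma_n\|=o(n)$. On the other hand, these signs correlate with $\exp(\mathrm i(i-j)^2)$, and $(i-j)^2=2i^2+2j^2-(i+j)^2$. By Lemma 4.3, every limit law of the signed Hankel matrix has unbounded support.

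## 5 A related class of skew-symmetric matrices

We now show that the dichotomy needs a restriction such as (4.1). The construction uses the two-digit device of the Furstenberg–Weiss example, as presented in Green and Tao [2008], Example 2.4.

Let $m=\lfloor\sqrt n\rfloor$. Write $i=i'+mi''$ with $0\le i'<m$, and call $\vec\imath=(i',i'')$ the *digit vector* of $i$. Define
$$\omega(i,j)=i'j''-i''j',\qquad \sigma(i,j)=\operatorname{sgn}\sin\omega(i,j).\tag{5.1}$$

**Theorem 5.1.** *Formula (5.1) defines skew-symmetric sign matrices. For $A=H$ or $RC$, under (A1), (A2) or (A3), every limit law of $X_n$ is supported in $[-4,4]$ and differs from the semicircle law.*

We do not claim that the limit law is unique. The proof rests on the following estimate.

**Lemma 5.1.** *Fix $h$, vectors $\xi,\zeta\in\{0,\pm1\}^h$ and integers $c_{ab}$. Let $E_n\subseteq[n]^h$ have $O(n^d)$ elements. Suppose that, for each fixed $M$, all but $o(n^d)$ elements $z\in E_n$ have the following property: for all $x,y\in[M]$, the point $z+x\xi+my\zeta$ lies in $E_n$, and its digit vectors are $\vec z_a+(x\xi_a,y\zeta_a)$. If*
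$$\Omega=\sum_{a,b}c_{ab}(\xi_a\zeta_b-\zeta_a\xi_b)\ne0,$$
*then $\sum_{z\in E_n}\exp\big(\mathrm i\sum_{a,b}c_{ab}\,\omega(z_a,z_b)\big)=o(n^d)$.*

*Proof.* Translations are injective. So, at a cost of $o(n^d)$, we may keep only the points $z$ with the stated property, and replace each summand by its average over the $M^2$ translates. On these translates the phase is $\Omega xy$ plus an affine function of $(x,y)$. By the Cauchy–Schwarz inequality, the squared modulus of the average is at most
$$M^{-2}\sum_{|l|<M}\Big|\sum_{y=1}^M\exp(\mathrm i\,\Omega ly)\Big|.$$
This tends to zero as $M\to\infty$, because the multiples of the non-zero integer $\Omega$ are equidistributed modulo $2\pi$. ∎

*Proof of Theorem 5.1.* All but $o(n)$ indices have both digits in $(M,m-M)$. Hence Lemma 5.1 applies to $E_n=[n]^2$. By (P2), it also applies to $E_n=\Pi(w)$, with $d=k+1$ and any two of the vectors (4.3).

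The first application, with $\xi=(1,0)$ and $\zeta=(0,1)$, shows that $\omega(i,j)$ is equidistributed modulo $2\pi$. In particular $\Sigma_n$ has $o(n^2)$ zeros. It is skew-symmetric because $\omega$ is.

*Compact support.* A Fejér mean $P$ of $\operatorname{sgn}\sin$ is a trigonometric polynomial, bounded by $1$, with no constant term. It can be taken arbitrarily close to $\operatorname{sgn}\sin$ in $L^1$. By equidistribution and (P2), replacing $\sigma$ by $P(\omega)$ changes $p_n(w)$ by an arbitrarily small amount for large $n$.

So if $p_n(w)\not\to0$, there are non-zero integers $r_1,\dots,r_{2k}$ such that
$$n^{-k-1}\sum_{\pi\in\Pi(w)}\exp\Big(\mathrm i\sum_lr_l\,\omega(\pi_{l-1},\pi_l)\Big)\not\to0 .$$
By Lemma 5.1, $\sum_lr_l(\xi_{l-1}\zeta_l-\zeta_{l-1}\xi_l)=0$ for any two vectors $\xi,\zeta$ from (4.3). The pair $\xi^0,\xi^{ij}$ gives $r_i=r_j$ for each match $(i,j)$. For crossing matches $(i,j)$ and $(a,b)$, with $i<a<j<b$, the pair $\xi^{ij},\xi^{ab}$ gives $r_a+r_j=0$.

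Colour each match $(i,j)$ by the sign of $r_i$. Then matches of the same colour do not cross. Such a word is determined by recording, at each position, the colour and whether the match opens or closes there. There are therefore at most $4^{2k}$ such words. By (P1), every limit law has $\beta_{2k}\le4^{2k}$ for all $k$, and so is supported in $[-4,4]$.

*The sixth and eighth moments.* The symmetric words of length $6$ are the five Catalan words and $abcabc$. Among the $24$ symmetric words of length $8$, fourteen are Catalan, and eight arise by inserting a cyclically adjacent double letter into $abcabc$. The other two have all their matches at cyclic distance $3$. They are $abcadcbd$ and its rotation.

For $abcadcbd$, the equations (2.1) say exactly that $\pi_{l-1}+\pi_l+\pi_{l+1}$ has the same value $t$ for $l=1,3,5,7$ (modulo $n$ for $RC$). Hence $p_n(abcadcbd)=Q_n$. By (2.2), (P1) and (P3),
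$$\beta_8(\nu_n)-8\beta_6(\nu_n)+26=2Q_n+o(1).$$
The left side vanishes for the semicircle law. In view of (4.2), it remains to prove that $\liminf R_n>0$.

*A lower bound for $R_n$.* Let $I$ consist of the indices with both digits in $[1,m/4]$, and let $I'$ consist of those with both digits in $(m/2,3m/4]$. For $p,q\in I$ and $t\in I'$, the index $r=t-p-q$ lies in $[n]$ and has digit vector $\vec t-\vec p-\vec q$. Since $\omega$ is an alternating bilinear form in the digit vectors,
$$\omega(p,r)+\omega(q,r)=\omega(p,t)+\omega(q,t).$$
With $g(\theta)=\exp(-\mathrm i\theta)\operatorname{sgn}\sin\theta$, it follows that
$$K_t(p,q)\exp(-\mathrm i\,\omega(p,t))\exp(-\mathrm i\,\omega(q,t))=g(\omega(p,r))\,g(\omega(q,r)).\tag{5.2}$$

Let $E_n$ be the set of these triples $(p,q,r)$. It has $(1+o(1))(n/16)^3$ elements. The pair $(\omega(p,r),\omega(q,r))$ is equidistributed modulo $2\pi$ over $E_n$. Indeed, for the phase $a\,\omega(p,r)+b\,\omega(q,r)$ with $a\ne0$, Lemma 5.1 applies with $\xi=(1,0,0)$ and $\zeta=(0,0,1)$, and then $\Omega=a$. If $a=0\ne b$, use $\xi=(0,1,0)$ instead.

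The function $g$ is Riemann integrable, and its mean has modulus $2/\pi$. For fixed $t$, the sum of the left side of (5.2) over $p,q\in I$ is at most $n\|K_t\|$ in modulus. Summing over $t\in I'$, we get
$$n^3R_n\ge\big(4/\pi^2+o(1)\big)(n/16)^3 .$$
This completes the proof. ∎
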